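# The Chvátal-rank of graphs with given stability number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the Chvátal-rank of the clique relaxation of the stable set polytope can be for graphs with $n$ nodes and stability number at most $\alpha$. For large $n$, the maximum is $\Theta(\alpha n)$ throughout the range $3\le\alpha\le n$, whereas it is $\log_{3/2}\sqrt{n/\log n}+O(1)$ for $\alpha=2$. The lower bound for $\alpha\ge3$ persists if all rank constraints and all clique family inequalities are added to the relaxation. Consequently, for fixed $H$, the $H$-free graphs reach Chvátal-rank $\Omega(n)$ unless $H$ is an induced subgraph of $P_4$, of $P_3+K_1$ or of the claw. We determine the growth in all these exceptional cases except for the claw itself.

Let $P$ be a rational polytope and $P^I$ its integer hull. Each integer vector $c$ yields the *Chvátal-Gomory cut* $cx\le\lfloor\max_{z\in P}cz\rfloor$, and the points satisfying all these cuts form a rational polytope $P'$. Put $P^0=P$ and $P^{t+1}=(P^t)'$. The least $t$ with $P^t=P^I$ is the *Chvátal-rank* of $P$ [2]. We shall use that $\Phi'=P'\cap\Phi$ for every face $\Phi$ of $P$ [14, Section 23.1].

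For a graph $G=(V,E)$ and $U\subseteq V$, write $x(U)=\sum_{v\in U}x_v$. The polytope $\mathrm{QSTAB}(G)$ consists of all $x\ge0$ with $x(Q)\le1$ for every clique $Q$. Its integer hull is the *stable set polytope* $\mathrm{STAB}(G)$, and its Chvátal-rank is called the Chvátal-rank of $G$. This number vanishes exactly for perfect graphs [3]. We denote by $\alpha(G)$ the stability number of $G$. Two well-studied classes of valid inequalities for $\mathrm{STAB}(G)$ are the *rank constraints* $x(U)\le\alpha(G[U])$ and the *clique family inequalities*. About the latter, we only need that they are valid and have the form

$$a\,x(W)+(a-1)\,x(W')\le a\delta \tag{1}$$

with disjoint node sets $W,W'$ and integers $a\ge1$, $\delta\ge0$.

Edmonds conjectured that claw-free graphs have Chvátal-rank at most one. Chvátal, Cook and Hartmann [4] showed that graphs with stability number two, which are claw-free, already reach Chvátal-rank $\Omega(\log n)$. Pêcher and Wagler [12] bounded the Chvátal-rank of (1) by $a$. They applied this to subclasses of quasi-line graphs, whose stable set polytopes were described in [6]. These results raise two questions. How far does a small stability number limit the Chvátal-rank? And which forbidden induced subgraphs keep it small?

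A small stability number $\alpha$ does help in related settings: rank constraints are obtained in $O(\alpha\log n)$ rounds of cuts [4], and the semidefinite operator of Lovász and Schrijver reaches $\mathrm{STAB}(G)$ in $\alpha$ rounds [10]. For arbitrary polytopes in $[0,1]^n$, Eisenbrand and Schulz [7] bounded the Chvátal-rank by $O(n^2\log n)$, and Del Pia [5] recently improved this to $O(n^2)$. Rothvoß and Sanità [13] attained $\Omega(n^2)$ with specially designed relaxations of knapsack polytopes.

Let $r(n,\alpha)$ be the largest Chvátal-rank of a graph with at most $n$ nodes and stability number at most $\alpha$. We prove that $r(n,\alpha)=\Theta(\alpha n)$ for $3\le\alpha\le n$, and we compute $r(n,2)$ up to an additive constant. In particular, the Chvátal-rank jumps from logarithmic to linear between stability numbers two and three. We then answer the second question for every forbidden subgraph other than the claw.

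**An upper bound on the Chvátal-rank.** We follow the scheme of [7]: a facet is derived through a sequence of integer approximations of its normal vector, treating the faces of the cube in order of dimension. Approximation by binary digits would give $O(\alpha n\log\alpha)$. The next lemma removes the logarithm. For $\alpha$ proportional to $n$, the resulting bound is already contained in [5].

**Lemma 1** *For $\gamma\in\mathbb R^n$ and $s=0,1,2,\dots$, let*

$$\eta_s=\min\{\|q\gamma-z\|_\infty:\ z\in\mathbb Z^n,\ q\in\mathbb R,\ 4^s\le q\le3\cdot4^s\}.$$

*Then $\sum_s\eta_s\le n/\ln2$.*

**Proof:** Fix $0<\eta<1$, and let $X_s$ be the image in the torus $\mathbb R^n/\mathbb Z^n$ of the set

$$\{q\gamma+e:\ 0\le q\le4^s,\ e\in[0,\eta]^n\}.$$

Both $X_s$ and its translate by $2\cdot4^s\gamma$ lie in $X_{s+1}$. If these two sets meet, then $q\gamma$ is within distance $\eta$ of $\mathbb Z^n$ for some $q\in[4^s,3\cdot4^s]$. Hence $\eta_s>\eta$ implies $\mathrm{vol}(X_{s+1})\ge2\,\mathrm{vol}(X_s)$.

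The volumes are nondecreasing and lie between $\eta^n$ and $1$. So at most $n\log_2(1/\eta)$ indices $s$ satisfy $\eta_s>\eta$, and

$$\sum_s\eta_s=\int_0^1|\{s:\eta_s>\eta\}|\,d\eta\le n\int_0^1\log_2(1/\eta)\,d\eta=\frac n{\ln2}.\qquad\square$$

**Theorem 2** *Every graph $G$ with $n$ nodes and stability number at most $\alpha$ has Chvátal-rank $O(\alpha n)$, with an absolute constant.*

**Proof:** We first derive $x(V)\le\alpha$. The inequality $x(U)\le\alpha$ holds on $\mathrm{QSTAB}(G)$ for $|U|\le\alpha+1$, since any $\alpha+1$ nodes contain an edge. If it holds for all sets of size $j>\alpha$, averaging gives $x(U)\le\alpha(j+1)/j<\alpha+1$ for all sets of size $j+1$, and one round of cuts yields $x(U)\le\alpha$. Thus $x(V)\le\alpha$ holds on $P=\mathrm{QSTAB}(G)^n$.

Consider a facet of $\mathrm{STAB}(G)$. It contains $n$ affinely independent 0/1-vectors with at most $\alpha$ ones each. By Cramer's rule and Hadamard's inequality, it has an integer normal vector $c$ with $\|c\|_\infty\le(\alpha+1)^{n/2}$. Choose $\ell=O(n\log(\alpha+1))$ with $4^\ell\ge\|c\|_\infty$, and apply Lemma 1 to $\gamma=4^{-\ell}c$. For $0\le s\le\ell$, let $(q_s,c^s)$ attain $\eta_s$, where we take $q_\ell=4^\ell$ and $c^\ell=c$.

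Put $c^{-1}=0$, $\lambda_0=0$ and $\lambda_s=q_s/q_{s-1}\le12$ for $s\ge1$. Define $e^s$ by

$$c^s=\lambda_sc^{s-1}+e^s.$$

Then $\|e^0\|_\infty\le4$, and $\|e^s\|_\infty\le\eta_s+12\eta_{s-1}$ for $s\ge1$. As $\eta_s\le1/2$, the integers $g_s=\lceil2\alpha\|e^s\|_\infty\rceil$ satisfy

$$\max_sg_s\le13\alpha\qquad\text{and}\qquad\sum_sg_s=O(\alpha n+\ell)=O(\alpha n). \tag{2}$$

For $U\subseteq V$, let $P^t_U$ be the face of $P^t$ on which all coordinates outside $U$ vanish. Let $\beta(U,s)$ be the maximum $c^s$-weight of a stable subset of $U$. Let $T(j,s)$ be the least $t$ such that $c^sx\le\beta(U,s)$ holds on $P_U^t$ whenever $|U|\le j$. Thus $T(0,s)=T(j,-1)=0$. We claim that

$$T(j,s)\le\max\{T(j-1,s),\,T(j,s-1)\}+2g_s. \tag{3}$$

Let $t$ be the maximum in (3), and let $|U|=j$. Since $|e^sx|\le\alpha\|e^s\|_\infty$ on $P$, every $x\in P_U^t$ satisfies

$$c^sx\le\lambda_s\beta(U,s-1)+\alpha\|e^s\|_\infty\le\beta(U,s)+g_s.$$

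It remains to lower this right hand side by one in every two rounds. Suppose that $c^sx\le b$ holds on $Q=P_U^{t'}$, where $t'\ge t$ and $b>\beta(U,s)$ is an integer. Let $\Phi$ be the possibly empty face of $Q$ on which $c^sx=b$.

For $v\in U$, no point of $\Phi$ has $x_v=0$, because $t'\ge T(j-1,s)$ and $\beta(U\setminus\{v\},s)<b$. Hence $x_v\ge1$ holds on $\Phi'$ for all $v\in U$. The only possible point of $\Phi'$ is therefore the incidence vector of $U$. But $\Phi$ has no integer point, so $Q'\cap\Phi=\Phi'=\emptyset$. Thus $c^sx<b$ on $Q'$, and $c^sx\le b-1$ on $Q''$. This proves (3).

By (2) and (3), we have $T(n,\ell)\le2\sum_sg_s+2n\max_sg_s=O(\alpha n)$, as required. $\square$

**A matching lower bound.** As in [13], we exhibit a boundary point $y$ of the integer hull near which every relevant cut has either large slack or a huge right hand side. The difficulty is to obtain this from a graph with few nodes and a prescribed stability number. We use two ingredients: a *chain*, which stores a binary word in its node weights, and a *frame*, which allows many parts of the chain to be used at once.

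Call a word $\xi\in\{0,1\}^{N-1}$ *admissible* if it has no two consecutive zeros. There are at least $2^{(N-1)/2}$ admissible words. The *chain* $D=D(\xi)$ consists of

- a triangle $u_iu_i'v_i$ for each $1\le i\le N$,
- a path of length four from $u_i$ to $u_i'$ for each $1\le i\le N$,
- a path of length $1+\xi_i$ from $v_i$ to $u_{i+1}$ for each $1\le i<N$.

All inner nodes of these paths are new. *Level* $i$ consists of the $i$-th triangle and the inner nodes of the paths with index $i$, so it has at most seven nodes. All cycles of $D$ have length 3, 5 or 6.

The maximal cliques of $D$ are the triangles and the edges of the paths. We call them *cells* and list them as $R_1,R_2,\dots$ as follows. For $i=1,2,\dots$ in turn, we take the edges from $u_i$ to $u_i'$, then the triangle, and then the edges from $v_i$ to $u_{i+1}$. There are at most $7N$ cells, and any two consecutive cells lie within two consecutive levels.

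Put $w_N=1/3$ and, going backwards,

$$w_i=\frac{1-w_{i+1}}2\ \text{ if }\xi_i=1,\qquad w_i=\frac{w_{i+1}}2\ \text{ if }\xi_i=0.$$

All $w_i$ lie in $(0,1/2)$, and $w_i>1/4$ unless $\xi_i=0$. Admissibility gives $w_i>1/8$ for all $i$, and hence also $w_i<7/16$ for all $i$.

Set $w(u_i)=w(u_i')=w_i$ and $w(v_i)=1-2w_i$. This extends along the paths to positive node weights for which *every cell has weight one*. Moreover,

$$w(v_i)<\tfrac7{16}\ \text{ if }\xi_i=1,\qquad w(v_i)>\tfrac9{16}\ \text{ if }\xi_i=0. \tag{4}$$

A *frame of order $k$* is a graph $F$ with $\alpha(F)=k$ and between $2k$ and $3k$ nodes, together with a Hamiltonian path whose edges are partitioned into at most 15 classes. For each class $\mathcal C$, we require an induced subgraph of $F$ with exactly $k$ components, which are the edges of $\mathcal C$ and some isolated nodes.

A single edge is a frame of order one. The larger frames below are modelled on the classical composition of $\alpha$-critical graphs (see [9]), applied to copies of $K_4$.

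**Lemma 3** *For every $k\ge3$, there is a frame of order $k$ with $3k$ nodes and maximum degree four.*

**Proof:** Take triples of nodes $\{A_i,B_i,C_i\}$ for $i\in\mathbb Z_k$. Join $B_i$ to $C_i$, and join both $A_i$ and $C_i$ to both $A_{i+1}$ and $B_{i+1}$.

For a stable set $S$, put $\tau_i=1$ if $S$ contains $A_i$ or $C_i$, and $\tau_i=0$ otherwise. Then $S$ has at most $1+\tau_i-\tau_{i-1}$ nodes in the $i$-th triple, so $|S|\le k$. The nodes $B_i$ attain this bound.

We use the Hamiltonian path $A_0A_1\cdots A_{k-1}B_0C_0B_1C_1\cdots B_{k-1}C_{k-1}$. Each of its edges $e$ occurs in the following table for some $i$, together with a pair of nodes $T_e$.

| $e$ | $A_iA_{i+1}$ | $A_iB_{i+1}$ | $B_iC_i$ | $C_{i+1}B_{i+2}$ |
|---|---|---|---|---|
| $T_e$ | $B_i,\ C_{i+1}$ | $B_i,\ B_{i+2}$ | $A_i,\ B_{i+2}$ | $A_i,\ B_i$ |

Call $\{i,i+1,i+2\}$ the *window* of $e$. In each case, $e\cup T_e$ induces one edge and two isolated nodes, and it contains neither $A_{i+2}$ nor $C_{i+2}$.

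At most three path edges belong to each index $i$. So the window of an edge meets the windows of at most 14 other edges, and we can form at most 15 classes with pairwise disjoint windows in each class.

For a class $\mathcal C$, take the sets $e\cup T_e$ with $e\in\mathcal C$, and add $B_j$ for each index $j$ outside their windows. An edge between consecutive triples always uses the node $A$ or $C$ of the earlier triple, so there is no edge between two of these pieces. The induced subgraph has $k$ components of the required form. $\square$

Now fix a frame $F$ of order $k$ with $m$ nodes and an integer $L\ge1$. Let $N=mL$, and let $\xi$ be admissible. Split $D(\xi)$ into $m$ *blocks* of $L$ consecutive levels, and identify the blocks with the nodes of $F$ in the order of the Hamiltonian path. Define $G=G(F,L,\xi)$ on the nodes of $D$ as follows:

> Two distinct nodes are adjacent in $G$ if and only if they are nonadjacent in $D$ and their blocks are equal or adjacent in $F$.

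If $F$ is a single edge, then $G$ is simply the complement of $D$.

Let $S$ be a stable set of $G$. If $S$ meets two blocks that are adjacent in $F$, then its two parts in these blocks are completely joined in $D$. So the blocks are consecutive, and the two parts are just the ends of the unique edge of $D$ between them. The edges of $D$ entering and leaving a block have different ends in that block. Hence the blocks met by $S$ induce a subgraph of $F$ whose components have at most two nodes. There are at most $k$ such components, and in each of them $S$ forms a clique of $D$. Therefore

$$\alpha(G)\le3k,\qquad\text{and }wx\le k\text{ is valid for }\mathrm{STAB}(G). \tag{5}$$

For a path edge $e$ of $F$, let $\mathcal R_e$ be the set of cells contained in the union of its two blocks. Then $|\mathcal R_e|\le14L$. We draw a random stable set of $G$ in three steps:

1. Choose a class $\mathcal C$ uniformly.
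2. For each $e\in\mathcal C$, choose a cell of $\mathcal R_e$ uniformly.
3. For each isolated node of the induced subgraph belonging to $\mathcal C$, add a fixed cell contained in that block.

The result is a stable union of $k$ disjoint cells. Let $y\in\mathrm{STAB}(G)$ be its expected incidence vector. Then $wy=k$, so by (5),

$$(1+\varepsilon)y\notin\mathrm{STAB}(G)\quad\text{for every }\varepsilon>0. \tag{6}$$

**Lemma 4** *There are absolute constants $\zeta\in(0,1)$ and $N_0$ with the following property. For all $F$ and $L$ with $N\ge N_0$, there is an admissible word $\xi$ such that every integer inequality $cx\le b$ which is valid for $\mathrm{STAB}(G)$ and violated by $(1+\varepsilon_0)y$, where $\varepsilon_0=10^{-6}/N$, satisfies*

$$b-cy\ge\zeta k\qquad\text{or}\qquad b\ge2^{\zeta N}.$$

**Proof:** Call $\xi$ *bad* if there is such an inequality with $\sigma=b-cy<\zeta k$ and $b<2^{\zeta N}$. We show that a bad word can be recovered from little information. Replacing negative coefficients by zero preserves all these properties, so we may assume $c\ge0$.

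*The cells have almost equal weights.* Let $M_e$ be the maximum of $c(R)$ over $R\in\mathcal R_e$. For a fixed class $\mathcal C$, we may choose a heaviest cell for all $e\in\mathcal C$ simultaneously, and the resulting stable set has weight at most $b$. Comparing it with the random choice and averaging over the classes gives

$$\sigma\ge\frac1{15}\sum_e\frac1{14L}\sum_{R\in\mathcal R_e}\bigl(M_e-c(R)\bigr).$$

Any two consecutive cells belong to a common $\mathcal R_e$, and then

$$|c(R_{j+1})-c(R_j)|\le\bigl(M_e-c(R_j)\bigr)+\bigl(M_e-c(R_{j+1})\bigr).$$

Summing over $j$ uses each pair $(e,R)$ at most twice. Since $2kL\le N$, we get

$$\Delta:=\sum_j|c(R_{j+1})-c(R_j)|\le420L\sigma<210\zeta N. \tag{7}$$

Let $M=\max_jc(R_j)$. As $(1+\varepsilon_0)y$ violates the inequality, we have $0\le\sigma<\varepsilon_0\,cy\le\varepsilon_0kM$. So $M>0$, and (7) gives $\Delta\le210N\varepsilon_0M<\eta M$ for $\eta=1/1000$. Thus every cell $R$ satisfies

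$$1-\eta\le c(R)/M\le1.$$

*The coefficients follow $w$.* Put $d(v)=c(v)/M-w(v)$. The sum of $d$ over any cell lies in $[-\eta,0]$. The path from $u_i$ to $u_i'$ gives $|d(u_i)-d(u_i')|\le2\eta$. The triangle and the path to $u_{i+1}$ then give

$$|d(v_i)+2d(u_i)|\le3\eta,\qquad |d(v_i)|\le|d(u_{i+1})|+\eta.$$

Hence $|d(u_i)|\le\frac12|d(u_{i+1})|+2\eta$. From $|d(u_N)|\le1$ we obtain $|d(u_i)|\le2^{i-N}+4\eta$, and so $|d(v_i)|<1/16$ for $i\le N-6$. By (4),

$$\xi_i=1\iff c(v_i)<M/2\qquad\text{for }i\le N-6. \tag{8}$$

*Counting the bad words.* Record the integers $M$, $c(u_1)$ and $c(R_1)$, which lie in $[0,2^{\zeta N})$. Record also the differences $c(R_{j+1})-c(R_j)$, padded with zeros to a vector of length $7N$. These data determine the weights of all cells in their order.

The data also determine $\xi_1,\dots,\xi_{N-6}$ successively. Indeed, from $c(u_i)$ and the weights of the next five cells we compute $c(u_i')$ and $c(v_i)$. Then (8) gives $\xi_i$, and the next $1+\xi_i$ cells give $c(u_{i+1})$.

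By (7), there are at most $2^h\binom{7N+h}{h}$ possible difference vectors, where $h=\lfloor210\zeta N\rfloor$. For sufficiently small $\zeta$ and large $N$, there are thus at most $2^{N/4}$ possible records, and at most $2^5\cdot2^{N/4}$ bad words. This is less than the number of admissible words. $\square$

**Theorem 5** *Let $F$ be a frame of order $k$, let $N=mL$ exceed a suitable absolute constant, and choose $\xi$ as in Lemma 4. Then $G(F,L,\xi)$ has at most $7N$ nodes, stability number at most $3k$ and Chvátal-rank $\Omega(kN)$. The same lower bound holds after adding all rank constraints and all clique family inequalities to $\mathrm{QSTAB}(G)$.*

**Proof:** Let $P$ be the strengthened relaxation. As $P\subseteq\mathrm{QSTAB}(G)$ and $P^I=\mathrm{STAB}(G)$, it suffices to bound the Chvátal-rank of $P$ from below. Put $\varepsilon=2^{-\zeta N/2}$. For large $N$, we have $\varepsilon\le\varepsilon_0/3$.

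We first show that $(1+\varepsilon)y\in P$. A rank constraint, and in particular a clique constraint, has right hand side $b\le3k$. If $(1+\varepsilon_0)y$ violated it, its slack at $y$ would be less than $\varepsilon_0b<\zeta k$, contrary to Lemma 4. So $(1+\varepsilon_0)y$ satisfies all rank constraints.

Now consider an inequality (1).

- If $a\ge1+3/\varepsilon_0$, we use that its validity implies $\alpha(G[W\cup W'])\le a\delta/(a-1)$. Its left hand side at $(1+\varepsilon)y$ is then at most
$$\frac{1+\varepsilon}{1+\varepsilon_0}\cdot\frac a{a-1}\cdot a\delta\le a\delta.$$
- If $a<1+3/\varepsilon_0$, it remains valid with right hand side $b=\min\{a\delta,3ka\}=O(N^2)$. A violation by $(1+\varepsilon)y$ would give slack less than $\varepsilon b<\zeta k$, again contrary to Lemma 4.

Next, put $K=\zeta k$, $\kappa=K/(K+1)$ and $y^t=(1+\varepsilon\kappa^t)y$. We prove that

$$y^t\in P^t\ \text{ and }\ \kappa^t\ge2^{-\zeta N/4}\quad\text{imply}\quad y^{t+1}\in P^{t+1}. \tag{9}$$

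Let $cx\le b$ be a Chvátal-Gomory cut for $P^t$, and let $\sigma=b-cy\ge0$. From $cy^t<b+1$ we get

$$\varepsilon\kappa^t\,cy<\sigma+1. \tag{10}$$

Suppose that $y^{t+1}$ violates the cut. Then $\sigma<\varepsilon\kappa^{t+1}cy<\kappa(\sigma+1)$, so $\sigma<K$. As $cy>0$, the point $(1+\varepsilon_0)y$ violates the cut as well, and Lemma 4 gives $b\ge2^{\zeta N}$. Now (10) yields

$$2^{-3\zeta N/4}\,(2^{\zeta N}-K)<K+1,$$

which is false for large $N$ since $K\le N$. This proves (9).

Since $\ln(1/\kappa)\le1/K$, we obtain $y^t\in P^t$ for all $t\le\frac{\ln2}4\zeta^2kN$. By (6), none of these points lies in $\mathrm{STAB}(G)$. $\square$

Theorem 2 and Theorem 5 combine to the main result.

**Corollary 6** *For all sufficiently large $n$ and all $3\le\alpha\le n$, we have $r(n,\alpha)=\Theta(\alpha n)$, with absolute constants.*

**Proof:** Only the lower bound remains. For $\alpha<63$, take the frame of order one and $L=\lfloor n/14\rfloor$. Otherwise, take the frame of order $k=\lfloor\alpha/21\rfloor$ from Lemma 3 and $L=\lfloor n/(21k)\rfloor$. In both cases, $7N\le n$, $3k\le\alpha$ and $kN=\Omega(\alpha n)$. $\square$

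**The Chvátal-rank for stability number two.** Here the logarithmic growth found in [4] can be determined precisely.

**Theorem 7** *We have $r(n,2)=\log_{3/2}\sqrt{n/\log n}+O(1)$.*

**Proof:** Let $\alpha(G)\le2$ and $P=\mathrm{QSTAB}(G)$.

For the lower bound, take $G$ with $n$ nodes and clique number $\omega=O(\sqrt{n\log n})$, which exists by [8]. We claim that the constant vector with entries $(2/3)^t/\omega$ lies in $P^t$. This holds for $t=0$. A cut for $P^t$ with right hand side $b\le1$ is implied by nonnegativity and clique constraints. For $b\ge2$, the induction step follows from $\frac23(b+1)\le b$. The vector violates $x(V)\le2$ as long as $(3/2)^t<n/(2\omega)$, which gives the lower bound.

For the upper bound, we use a description due to Cook (see [15]): $\mathrm{STAB}(G)$ is given by nonnegativity and the inequalities

$$2x(K)+x(\Gamma)\le2, \tag{11}$$

where $K$ is a possibly empty clique that is disjoint from and completely joined to $\Gamma$. Indeed, any valid inequality $cx\le1$ with $c\ge0$ is the integral over $0<\theta<1/2$ of (11) with $K=\{v:c_v>1-\theta\}$ and $\Gamma=\{v:\theta\le c_v\le1-\theta\}$.

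By [1] and repeated removal of a largest clique, $\Gamma$ splits into $p=O(\sqrt{n/\log n})$ cliques $\Gamma_1,\dots,\Gamma_p$. For $I\subseteq\{1,\dots,p\}$, put

$$f_I(x)=2x(K)+\sum_{i\in I}x(\Gamma_i).$$

Each $K\cup\Gamma_i$ is a clique, so $f_I\le2$ holds on $P$ for $|I|\le2$.

Let $|I|=2$, $j\notin I$ and $v\in\Gamma_j$. If $x\in P$ has $x_v=1$, then $f_I(x)\le1$, because $x$ vanishes on $K$ and the non-neighbors of $v$ form a clique. Hence $f_I(x)+x_v<3$ on $P$, and $f_I(x)+x_v\le2$ on $P^1$. So no point of $P^1$ has both $f_I(x)=2$ and $x(\Gamma_j)=1$. Therefore $f_{I\cup\{j\}}<3$ on $P^1$, and $f_{I\cup\{j\}}\le2$ on $P^2$.

Suppose now that $f_I\le2$ has been derived whenever $|I|\le s$, where $s\ge3$. For $s<|J|\le s'=\lceil3s/2\rceil-1$, averaging gives $f_J\le2|J|/s<3$. One more round therefore yields $f_J\le2$. Since $s'-2\ge\frac32(s-2)$, we reach (11) within $\log_{3/2}p+O(1)$ rounds. $\square$

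**Consequences for $H$-free graphs.** Edmonds' conjecture can be posed for any forbidden induced subgraph $H$ in place of the claw. Let $r_H(n)$ be the largest Chvátal-rank of an $H$-free graph with at most $n$ nodes. We write $P_s$ and $K_s$ for the path and the complete graph on $s$ nodes, and $+$ for disjoint union.

**Corollary 8** *Let $H$ be a fixed graph other than the claw.*

1. *If $H$ is an induced subgraph of $P_4$, then $r_H(n)=0$.*
2. *If $H$ is $3K_1$ or $P_3+K_1$, then $r_H(n)=\log_{3/2}\sqrt{n/\log n}+O(1)$.*
3. *In all other cases, $r_H(n)=\Omega(n)$. More precisely, $r_H(n)=\Theta(n)$ if $H=sK_1$ with $s\ge4$, and $r_H(n)=\Theta(n^2)$ if $H$ contains a cycle.*

**Proof:** The first assertion holds because $P_4$-free graphs are perfect.

In the second assertion, Theorem 7 leaves only the upper bound for $P_3+K_1$ to be proved. By Olariu's theorem [11], each component of the complement of a $(P_3+K_1)$-free graph $G$ is triangle-free or complete multipartite. So $G$ is the complete join of a graph $G_0$ with $\alpha(G_0)\le2$ and a perfect graph $G_1$. By the substitution theorem of [3], every nontrivial facet of $\mathrm{STAB}(G)$ is supported on $G_0$ together with a clique of $G_1$. This subgraph has stability number at most two, and Theorem 7 applies.

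For the third assertion, suppose first that $H$ is a forest. We claim that $H$ has four nodes inducing a subgraph of maximum degree at most one. If $H$ has at least five nodes, take any five and delete one so that all remaining components have at most two nodes. The only forests on four nodes with a node of degree at least two are $P_4$, $P_3+K_1$ and the claw. All smaller forests are covered by the first two assertions.

Thus the complement of $H$ contains a cycle of length four. Chains have no such cycle, so their complements are $H$-free. Theorem 5 with the frame of order one gives $r_H(n)=\Omega(n)$. For $H=sK_1$, Theorem 2 gives the matching upper bound.

Finally, suppose that $H$ contains a cycle. Take $G$ from Theorem 5 with a frame from Lemma 3 and $L=1$. It has $O(k)$ nodes, bounded degree and Chvátal-rank $\Omega(k^2)$. Replace each edge by a path of a fixed odd length greater than the number of nodes of $H$. The resulting graph $G^*$ is $H$-free, triangle-free and has $O(k)$ nodes.

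On each of these paths, set all edge constraints but the last to equality. This defines a face of $\mathrm{QSTAB}(G^*)$ on which every new coordinate equals $x_u$ or $1-x_u$ for some node $u$ of $G$. Projection onto the old coordinates thus identifies the face, together with its cuts, with

$$\{x\in[0,1]^V:\ x_u+x_v\le1\text{ for all }uv\in E\}.$$

This polytope contains $\mathrm{QSTAB}(G)$ and has the same integer hull, so $G^*$ has Chvátal-rank $\Omega(k^2)$. The upper bound follows from Theorem 2. $\square$

The claw is therefore the only forbidden subgraph for which the alternative between logarithmic and at least linear growth is not decided here. Theorem 7 gives a logarithmic lower bound for claw-free graphs, but we have not proved a matching upper bound. Theorem 5 yields no larger lower bound, since a triangle of a chain and a distant node induce a claw in the complement. It does show that a logarithmic bound for claw-free graphs with stability number three cannot follow from their stability number alone.
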